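# One Spare State Makes Active Inference Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active inference alternates between fitting a world model and minimizing expected free energy (EFE) under it. Its recent formulation as a convex Markov decision process left open whether this loop learns the environment without a coverage assumption. We answer the question for tabular agents with Dirichlet priors and exact state recognition. If the model has exactly the states of the environment, the loop can settle on a wrong model and a suboptimal policy. If it has one more state, which never occurs, then almost surely the agent learns every reachable transition and its EFE approaches the true minimum. This holds in every finite environment and for all preferences, without bonuses or forced exploration. With a single mirror-descent step per episode, the EFE converges in time average. With exact planning, the regret over $K$ episodes is almost surely $O(\log^2K)$ for almost all preferences, and a tuned prior with more spare states attains the minimax regret up to logarithms.

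## 1 Introduction

An agent that plans in a learned model collects only the data its plans produce. If the model undervalues an action, the agent stops taking it, and the error is never corrected. Reinforcement learning (RL) prevents this with exploration bonuses, posterior sampling or forced randomization.

Active inference (AIF) aims to do without these devices. The agent fits its model by minimizing variational free energy (VFE) and acts by minimizing EFE, whose epistemic term is meant to supply the exploration. Milosevic, Hinrichs and Scherf [1] showed that EFE minimization in a fixed model is a convex Markov decision process (MDP), and solved it by mirror descent (MD-AIF). For the loop in which the model is refit, they proved that a fixed point exists. They left open whether the loop converges and whether it learns the true dynamics. They identified coverage as the obstacle and suggested dataset aggregation as a route.

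We answer both questions for tabular agents that recognize the state and retain their data. The answer depends on whether the model contains a *spare state*, one that never occurs. Without a spare state, the loop can fail in a two-state environment. With one, it succeeds in every finite environment, however much the agent dislikes that state.

The reason lies in the convex formulation. Under a Dirichlet prior, an action tried $N$ times is predicted to reach the spare state with probability of order $1/N$. Entropy has infinite slope at zero, so an EFE minimizer gives positive probability to every outcome that its model considers attainable. The agent therefore keeps trying to reach the spare state through the actions it knows least. It never arrives, so the incentive is never used up.

The same mechanism gives rates. One spare state guarantees logarithmically many visits to every reachable state–action pair and, for almost all preferences, regret $O(\log^2K)$. With more spare states, the same planner has expected regret $\tilde O(T\sqrt{SAK}+TS^2A)$ for horizon $T$, $S$ states and $A$ actions. The leading term is optimal.

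## 2 Related work

*Learning in AIF.* Dirichlet count updates are standard in discrete AIF [2], and spare states have been used to model the acquisition of new concepts [3]. Experiments found that AIF is not asymptotically efficient in stationary bandits [4]. Li et al. [5] give consistency and regret bounds for experimental design and Bayesian optimization when the weight on parameter information gain is large enough. Kandemir and Çelikok [6] study the role of information in an episodic latent-state model with Dirichlet priors; we make no rate comparison with that setting. The EFE considered here, as in [1], has no parameter information gain.

*Greedy control and optimism.* Incomplete learning is a classical failure of adaptive control [7,8]. A fictitious state of high value is a classical remedy, used in R-max [9], optimistic initial models [10] and Bayes-UCBVI [11]. These are the closest precedents for our construction. Our spare state needs no assigned value, and the convergence theorem needs no tuning. Bonuses of order $1/N$ appear in [12]. Lee and Oh [13] show that such bonuses attain the regret $\tilde O(T\sqrt{SAK}+TS^2A)$ of [14] for linear rewards. Our minimax proof adapts their idea of approximate optimism. Almost-sure regret can be much smaller than expected regret [15], so we treat the two separately.

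*Convex MDPs and performative RL.* MD-AIF is an instance of MD-CURL [16]. The entropy maximization algorithms of [17,18] handle unknown dynamics with separate exploration mechanisms, and entropy maximizers can be uninformative about the environment [19]. The convergence analysis of performative RL in [20] assumes small sensitivity to the deployed policy. We use neither a separate exploration mechanism nor a sensitivity bound.

## 3 Episodic Active Inference with Spare States

The environment has $S$ states $\mathcal S$, $A$ actions $\mathcal A$, horizon $T$, a known start law $\sigma$ and an unknown kernel $P$. We make no assumption on the support of $P$. Recognition is exact, meaning that the observation determines the state. Section 4.3 treats partial observability.

The agent's state space is $\mathcal X=\mathcal S\cup\mathcal Z$. The $Z=|\mathcal Z|$ *spare states* never occur, and the agent need not know which they are. Put $M=S+Z$.

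A policy is a sequence of maps $\pi_t:\mathcal X\to\Delta(\mathcal A)$, $0\le t<T$. Under a kernel $p$ it has state marginals $\rho_t^{\pi,p}$ and occupancies $\mu_t^{\pi,p}(x,a)=\rho_t^{\pi,p}(x)\pi_t(a|x)$. For fixed $p$, the occupancies form a polytope [21]. Define
$$d(s)=\max_{\pi,\ t<T}\rho_t^{\pi,P}(s),$$
and call $(s,a)$ *reachable* if $d(s)>0$.

In round $k$ the agent fits a model $p_k$, computes a policy $\pi_k$ and runs it for one episode. We realize the randomness by giving each pair $(s,a)$ an independent i.i.d. sequence $y_1,y_2,\ldots\sim P(\cdot|s,a)$. The $n$th visit to the pair returns $y_n$.

### 3.1 VFE: Updating Dirichlet Counts

Each row of the kernel has an independent symmetric Dirichlet prior with parameter $\alpha>0$. Let $N_k$ count the transitions of the first $k-1$ episodes. The belief that minimizes VFE is the Dirichlet posterior, and the agent plans with its mean,
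$$p_k(x'|x,a)=\frac{N_k(x,a,x')+\alpha}{N_k(x,a)+\lambda},\qquad\lambda=\alpha M.\tag{1}$$
This is also the MAP estimate for prior parameter $1+\alpha$.

### 3.2 EFE: Completed and Interleaved Planning

Let $L$ be a known channel from $\mathcal X$ to a finite set of outcomes. Each spare state deterministically emits its own outcome, which no other state emits. For costs $c_t:\mathcal X\to[0,B]$, define
$$\mathcal G(\pi;p)=\sum_{t=1}^TG_t(\pi;p),\qquad G_t(\pi;p)=\langle c_t,\rho_t^{\pi,p}\rangle-\mathcal H(\rho_t^{\pi,p}L),\tag{2}$$
where $\mathcal H$ is Shannon entropy. Up to additive constants, this covers two standard forms.

- With $L=\mathrm{id}$ and $c_t(x)=-\mathbb E_{o|x}\log\tilde p(x,o)$, it is the EFE of [1] with preference model $\tilde p$.
- With $L$ the emission kernel and $c_t(x)=\mathcal H(L(\cdot|x))-\mathbb E_{o|x}\log\check p(o)$, it is the information-gain form $\sum_t[-I(x_t;o_t)-\mathbb E\log\check p(o_t)]$.

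Performance is measured in the real environment:
$$\mathcal G^*=\min_\pi\mathcal G(\pi;P),\qquad\operatorname{Reg}(K)=\sum_{k=1}^K\big[\mathcal G(\pi_k;P)-\mathcal G^*\big].$$

We consider both planning schedules of [1].

*Completed planning* returns any $\pi_k$, chosen from past data, with $\mathcal G(\pi_k;p_k)\le\min_\pi\mathcal G(\pi;p_k)+\varepsilon_k$, where $\varepsilon_k\to0$. It is *exact* if $\varepsilon_k=0$.

*Interleaved planning* starts from a full-support policy. It obtains $\pi_k$ from $\pi_{k-1}$ by a fixed number $J\ge1$ of MD-AIF steps under $p_k$. One step under $p$ maps $\bar\pi$ to $\pi$ by the backward recursion, with $V_T=0$,
$$\begin{aligned}
r_t(x)&=B-c_t(x)-\textstyle\sum_yL(y|x)\log(\rho_t^{\bar\pi,p}L)(y),\\
Q_t(x,a)&=\textstyle\sum_{x'}p(x'|x,a)\,[r_{t+1}(x')+V_{t+1}(x')],\\
V_t(x)&=\eta^{-1}\log\textstyle\sum_a\bar\pi_t(a|x)\,e^{\eta Q_t(x,a)},\\
\pi_t(a|x)&=\bar\pi_t(a|x)\,e^{\eta[Q_t(x,a)-V_t(x)]}.
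\end{aligned}\tag{3}$$
We allow any constant $0<\eta\le1/T$, which includes the step size analyzed in [1].

## 4 One Spare State Closes the Loop

### 4.1 Convergence without Coverage

**Theorem 1 (Convergence).** *Let $Z\ge1$ and $\alpha>0$. For every environment and all costs, the following hold almost surely.*

1. *Under either schedule, every reachable pair is visited infinitely often, and $p_k(\cdot|s,a)\to P(\cdot|s,a)$ at every such pair.*
2. *Under completed planning, $\mathcal G(\pi_k;P)\to\mathcal G^*$.*
3. *Under interleaved planning, $\operatorname{Reg}(K)/K\to0$.*

The proof uses three lemmas. The first is the familiar maximal-support property of entropy maximizers (cf. [22]).

**Lemma 1 (Minimizers miss no outcome).** *Let $\pi$ minimize $\mathcal G(\cdot;p)$. Any outcome that has positive probability at time $t\ge1$ under some policy has positive probability at time $t$ under $\pi$. If $L=\mathrm{id}$, then for every $\pi'$,*
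$$\sum_{t=1}^T\langle c_t+\log\rho_t^{\pi,p},\,\rho_t^{\pi',p}\rangle\ge\mathcal G(\pi;p).\tag{4}$$

*Proof.* Mix the occupancies of $\pi$ and $\pi'$ with weights $1-\epsilon$ and $\epsilon$. By convexity, each cost term and each term $q\log q$ in (2) increases by at most $O(\epsilon)$. An outcome of probability $0$ under $\pi$ and $b>0$ under $\pi'$ contributes $\epsilon b\log(\epsilon b)$. For small $\epsilon$ this would lower $\mathcal G$, so no such outcome exists. The derivative at $\epsilon=0$ is therefore finite and nonnegative, which is (4). ∎

**Lemma 2 (Expected and realized visits).** *Let $X_k\in[0,1]$ be adapted, with conditional mean $\bar X_k$ given the past. Almost surely, $\sup_K\sum_{k\le K}(\bar X_k-2X_k)<\infty$.*

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le K}(\bar X_k/2-X_k)$ is a nonnegative supermartingale. It is therefore almost surely bounded. ∎

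**Lemma 3 (MD-AIF tracks a converging model).** *Let $p_j$ be any full-support kernels converging to a kernel $p_\infty$. Start from a full-support policy, and obtain $\pi_j$ from $\pi_{j-1}$ by one step (3) under $p_j$. Then*
$$\frac1K\sum_{j\le K}\mathcal G(\pi_j;p_\infty)\longrightarrow\min_\pi\mathcal G(\pi;p_\infty).$$

Lemma 3 assumes no rate of convergence, and the rewards in (3) may diverge. Its proof is in Appendix B.

*Proof of Theorem 1.* Let $F\subseteq\mathcal S\times\mathcal A$ be the random set of pairs visited finitely often. By the strong law, $p_k$ converges almost surely to a kernel $p_\infty$. At real pairs outside $F$, it equals $P$. At pairs in $F$, it gives positive probability to $\mathcal Z$, by (1).

The function $\mathcal G$ is jointly continuous on a compact set, so $\mathcal G(\cdot;p_k)\to\mathcal G(\cdot;p_\infty)$ uniformly. Consider the nonnegative gaps
$$\mathcal G(\pi_k;p_\infty)-\min_\pi\mathcal G(\pi;p_\infty).\tag{5}$$
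Under completed planning they tend to zero. Under interleaved planning their average tends to zero, by Lemma 3 with each $p_k$ repeated $J$ times. In both cases, a subsequence of $\pi_k$ converges to a minimizer $\pi_\infty$ of $\mathcal G(\cdot;p_\infty)$.

Apply Lemma 2 to the indicator of visiting $(s,a)$ at time $t$, for each of the finitely many triples. It gives $\sum_k\mu_t^{\pi_k,P}(s,a)<\infty$ for all $(s,a)\in F$. Hence $\pi_\infty$ never uses $F$ under $P$.

By induction on $t$, a policy that avoids $F$ under one of $P$ and $p_\infty$ has the same occupancies under both. So $\pi_\infty$ never reaches $\mathcal Z$ under $p_\infty$. By Lemma 1, *no* policy reaches $\mathcal Z$ under $p_\infty$. Every pair in $F$ can lead to $\mathcal Z$, so no policy uses $F$ under $p_\infty$.

It follows that every policy has the same occupancies under $P$ and $p_\infty$, and that $F$ contains no reachable pair. This proves part 1. It also gives $\mathcal G(\cdot;p_\infty)=\mathcal G(\cdot;P)$, so the statements about (5) are parts 2 and 3. ∎

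### 4.2 The Spare State and the Epistemic Term Are Both Needed

Take $T=1$, $\mathcal S=\{0,1\}$, $\mathcal A=\{1,2\}$, $L=\mathrm{id}$ and uniform $\sigma$. For both states, let
$$P(1|s,1)=\tfrac14,\qquad P(1|s,2)=\tfrac13.$$

**Proposition 1 (Failure).** *Let $\alpha>0$. In each case below, action 2 is optimal, but with positive probability it is used only finitely often and the regret grows linearly.*

1. *There is no spare state, $c=0$, and planning is exact or interleaved.*
2. *There are any number of spare states, the entropy is deleted from (2), $c_1(x)=\mathbf 1[x=0]$, and planning is exact.*

The proof is in Appendix C. In the first case the model is well specified, recognition is exact, and every policy covers both states. What fails is coverage of actions.

### 4.3 History-Dependent Extension

In a finite partially observable MDP, the history $h_t=(o_{0:t},a_{0:t-1})$ is an observed Markov state. Take the histories as $\mathcal S$, let $L$ read off the last observation, and add one spare state with a new observation symbol.

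**Corollary 1.** *Suppose the start law and the emission kernel $E$ are known, the rows of $E$ are linearly independent, and $\check p>0$. There are costs, not depending on the unknown transitions, for which Theorem 1 holds with the objective*
$$\sum_{t=1}^T\big[-I(s_t;o_t)-\mathbb E\log\check p(o_t)\big].$$
*Here $s_t$ is the true hidden state, and the minimum is over all history-dependent policies.*

*Proof.* Solve $\sum_oE(o|s)g(o)=\mathcal H(E(\cdot|s))$ for $g$. Under every policy, $I(s_t;o_t)=\mathcal H(o_t)-\mathbb E\,g(o_t)$. Take $c_t(h_t)=g(o_t)-\log\check p(o_t)$, shifted to be nonnegative, and any nonnegative cost at the spare state. ∎

The number of histories is exponential in $T$, so this is a statement about convergence only.

## 5 Spare States Give Regret Bounds

In this section $L=\mathrm{id}$ and planning is exact.

### 5.1 A fixed prior gives polylogarithmic regret

Heuristically, the agent in episode $k$ expects to reach a spare state with probability about $1/k$. That state's reward in (3) is then about $\log k$, which acts as a bonus of order $\log k/N_k(s,a)$. The next result makes the consequences precise.

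**Theorem 2 (Almost-sure rates).** *Let $Z\ge1$ and $\alpha>0$, and fix any environment.*

1. *For all costs, almost surely, every reachable pair satisfies*
$$\liminf_{k\to\infty}\frac{N_k(s,a)}{\log k}\ge\frac{\alpha Z\,d(s)}{T(B+\log M)}.$$
2. *For all costs, $\operatorname{Reg}(K)=O(\sqrt K\log K)$ almost surely.*
3. *For Lebesgue-almost all costs, $\operatorname{Reg}(K)=O(\log^2K)$ almost surely.*

The optimal policy need not be unique. The constants depend on the instance, and the bounds take effect after a random time. The proof is in Appendix D.

### 5.2 More spare states give the minimax rate

**Theorem 3 (Finite-time regret).** *Let $\iota=10\log(2MATK)$, and suppose that*
$$Z\ge S\max\{e^{B+7},\,T\iota\},\qquad\lambda\ge4S\iota.$$
*There is a universal constant $C$ such that, for every environment and all costs,*
$$\mathbb E\operatorname{Reg}(K)\le C\,T\iota^4\Big(\frac K\lambda+SA\lambda\Big).$$

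Take the smallest admissible $Z$ and $\lambda=\max\{4S\iota,\sqrt{K/(SA)}\}$. For fixed $B$, this gives
$$\mathbb E\operatorname{Reg}(K)=\tilde O\big(T\sqrt{SAK}+TS^2A\big).$$
For large $K$, ordinary Laplace smoothing ($\alpha=1$) with $M=\lceil\sqrt{K/(SA)}\rceil$ gives the same leading term. All spare states have equal predicted mass, so the planner can store them as one block.

**Proposition 2 (Lower bound).** *Let $S\ge3$, $A\ge2$, $K\ge SA$ and $c=0$. Every learning algorithm has $\mathbb E\operatorname{Reg}(K)\ge T\sqrt{(S-2)AK}/64$ in some environment.*

Both proofs are in Appendix E.

## 6 Conclusion

The epistemic term of the EFE does not by itself make the tabular active inference loop learn its environment. It does so once the model contains a state that never occurs. Coverage then follows from EFE minimization, and a suitable prior makes the regret minimax optimal up to logarithms.

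Our agents count transitions between observed states or histories. We have not proved convergence when a compact latent representation is learned along with the dynamics. Rates and last-iterate convergence for interleaved planning also remain open.

## Appendix

## A Notation and conventions

Logarithms are natural, $0\log0=0$ and $0/0=0$.

Fix an episode $k$ and omit it from the counts. Let $\hat P$ be the empirical kernel, set equal to $P$ at unvisited real pairs, and let $w(s,a)=\lambda/(N(s,a)+\lambda)$. Then
$$p_k=(1-w)\hat P+w\operatorname{Unif}(\mathcal X),$$
with $w=1$ at spare states. Call a draw from the second component a *jump*.

For a given policy we use three path laws on $\mathcal S\cup\{\dagger\}$, where $\dagger$ is absorbing.

| Law | Kernel | Marginal on $\mathcal S$ | Mass of $\dagger$ |
|---|---|---|---|
| $\mathbb P$ | $P$ | $\rho_t$ | $0$ |
| $\bar{\mathbb P}$ | $(1-w)P+w\delta_\dagger$ | $\bar\rho_t$ | $\bar\theta_t$ |
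| $\hat{\mathbb P}$ | $(1-w)\hat P+w\delta_\dagger$ | $\hat\rho_t$ | $\hat\theta_t$ |

Thus $\hat{\mathbb P}$ is the imagined chain killed at its first jump. Setting $w(\dagger,\cdot)=0$, we have $\hat\theta_t=\hat{\mathbb E}\sum_{j<t}w(s_j,a_j)$.

For nonnegative vectors, let $\mathsf h^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$. For probability vectors, $\mathsf h^2$ is at most the KL divergence and at most the $\ell_1$ distance. Since $q\le2q'+2(\sqrt q-\sqrt{q'})^2$,
$$\mathbb E_qf\le2\,\mathbb E_{q'}f+2D\,\mathsf h^2(q,q')\qquad\text{whenever }0\le f\le D.\tag{6}$$

## B MD-AIF tracks a converging model

We prove Lemma 3. The idea is to stop a comparison policy when it leaves the states reachable under $p_\infty$. Its stopped return then controls the errors caused by the changing model.

Put $U=TB-\mathcal G\ge0$. In step $j$, the quantities $r,Q,V$ of (3) are finite and nonnegative. For any distribution $\rho$ on $\mathcal X$,
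$$\langle r_t,\rho\rangle=B-\langle c_t,\rho\rangle+\mathcal H(\rho L)+\operatorname{KL}\big(\rho L\,\|\,\rho_t^{\pi_{j-1},p_j}L\big).\tag{7}$$

*The soft value.* Let $D_j$ be the KL divergence of the path law of $\pi_j$ from that of $\pi_{j-1}$, both under $p_j$. Unrolling (3) gives
$$\langle\sigma,V_0\rangle=\sum_t\langle r_t,\rho_t^{\pi_j,p_j}\rangle-D_j/\eta.$$
By data processing, each KL term from (7) is at most $D_j$. Since $\eta\le1/T$,
$$\langle\sigma,V_0\rangle\le U(\pi_j;p_j).\tag{8}$$

*The stopped return.* Fix a policy $\pi^\circ$ with all entries at least $\xi>0$. Let $\mu_t^\infty$ and $\rho_t^\infty$ be its occupancies and marginals under $p_\infty$, and let $R_t=\operatorname{supp}\rho_t^\infty$. Run $\pi^\circ$ under $p_j$. Let $\tau$ be the first time with $x_t\notin R_t$, or $T$ if there is none. Define
$$\Phi_j=\mathbb E\Big[\sum_{t=1}^\tau r_t(x_t)+V_\tau(x_\tau)\Big],\qquad\mu_t^j(x,a)=\Pr(t<\tau,\ x_t=x,\ a_t=a).$$
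As $j\to\infty$, we have $\mu_t^j\to\mu_t^\infty$ and $\Pr(t\le\tau,x_t=x)\to\rho_t^\infty(x)$. Nonnegativity and (7) give
$$\Phi_j\ge(1-o(1))\sum_t\langle r_t,\rho_t^\infty\rangle\ge(1-o(1))\,U(\pi^\circ;p_\infty).\tag{9}$$

*The stopped return bounds the updates.* For $x\in R_t$, let $\tilde Q_t(x,a)$ be the expected remainder of the stopped return after taking $a$ in $x$ at time $t<\tau$. We have
$$V_t(x)\le\max_aQ_t(x,a)\le\xi^{-1}\sum_a\pi_t^\circ(a|x)Q_t(x,a).$$
Backward induction therefore gives $Q_t\le\xi^{-(T-t)}\tilde Q_t$ on $R_t\times\mathcal A$. Also $\mu_t^j(x,a)\tilde Q_t(x,a)\le\Phi_j$, and $\mu_t^\infty$ is positive on this set. Hence, for large $j$ and a constant $C$ independent of $j$,
$$|Q_t(x,a)-V_t(x)|\le C\Phi_j\qquad(x\in R_t).\tag{10}$$

*Telescoping.* Summing along the stopped path gives
$$\Phi_j-\langle\sigma,V_0\rangle=\sum_{t,x,a}\mu_t^j(x,a)\,[Q_t(x,a)-V_t(x)].$$
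By (10), replacing $\mu^j$ with $\mu^\infty$ changes the right side by $o(1)\Phi_j$. Together with (3), (8) and (9), this yields
$$(1-o(1))\,U(\pi^\circ;p_\infty)\le U(\pi_j;p_j)+\frac1\eta\sum_{t,x,a}\mu_t^\infty(x,a)\log\frac{\pi_{j,t}(a|x)}{\pi_{j-1,t}(a|x)}.$$
The last term telescopes in $j$, and its partial sums are bounded above. Average over $j$ and use the uniform convergence $U(\cdot;p_j)\to U(\cdot;p_\infty)$. We obtain
$$\liminf_K\frac1K\sum_{j\le K}U(\pi_j;p_\infty)\ge U(\pi^\circ;p_\infty).$$
Full-support policies are dense, so the lemma follows. ∎

## C The loop can settle on a wrong model

We prove Proposition 1. It suffices to show that action 2 is used finitely often with positive probability. On that event, Lemma 2 gives $\pi_k(2|s)\to0$, so the regret is linear.

*Exact planning.* Let $n_0(N)$ be the number of zeros among the first $N$ samples of $(s,1)$. A zero has probability $3/4$, so with positive probability $n_0(N)\ge N/2$ for all $N$. The ratio $(n_0(N)+\alpha)/(N+2\alpha)$ is always below $1$ and tends to $3/4$. Hence, for some $\kappa>0$, with positive probability
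$$\frac12\le\frac{n_0(N)+\alpha}{N+2\alpha}\le1-\kappa\qquad\text{for all $N$ and both $s$.}$$
Choose $n$ with $(n+\alpha)/(n+\lambda)>1-\kappa$. Intersect with the independent event that the first $n$ samples of both pairs $(s,2)$ are zero.

While both counts $N(s,2)$ are at most $n$, the planning objective is strictly increasing in $\rho_1(0)$. In case 1 this holds because every row predicts zero with probability at least $1/2$. In case 2 the objective equals $\rho_1(0)$. Once $N(s,2)=n$, we have $p_k(0|s,2)>1-\kappa\ge p_k(0|s,1)$, so action 2 is never chosen at $s$ again.

*Interleaved planning.* Every finite record has positive probability. Choose one after which, for both $s$, we have $p_k(0|s,2)\ge0.9$ and the pair $(s,1)$ has $3n$ zeros in $4n$ samples. If $n$ is large, then with positive probability the remaining samples keep both estimates $p_k(0|s,1)$ in $[0.7,0.8]$ forever. Condition on such samples.

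As long as action 2 is not used, $\rho_1(0)\ge0.7$, and hence $Q_0(s,1)-Q_0(s,2)\ge0.1\log(7/3)$. By (3), the odds of action 2 decrease geometrically. They are summable, so with positive probability it is never used again. ∎

## D A fixed prior gives almost-sure rates

We prove Theorem 2. In this appendix, constants may depend on the instance and the prior, but not on $k$. Define
$$e_k=\sum_{t,s,a}\frac{\mu_t^{\pi_k,P}(s,a)}{N_k(s,a)+1}\ \ge\ \frac1k.$$
This is the conditional mean of $\sum_t(N_k(s_t,a_t)+1)^{-1}\in[0,T]$. At the $n$th visit to a pair, $N_k\ge n-T$, so these variables sum to $O(\log K)$ over $K$ episodes. By Lemma 2,
$$\sum_{k\le K}e_k=O(\log K)\quad\text{almost surely.}\tag{11}$$
The empirical kernel is supported on the support of $P$, so $\hat P\le CP$. Consequently,
$$\mu^{\pi,P}\le C\mu^{\pi_k,P}\quad\Longrightarrow\quad\hat\theta_T=O(e_k)\text{ for the policy }\pi.\tag{12}$$

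### D.1 Logarithmic coverage

By (4) and $\mathcal G\ge-T\log M$, every policy $\pi$ satisfies
$$\sum_t\langle-\log\rho_t^{\pi_k,p_k},\,\rho_t^{\pi,p_k}\rangle\le T(B+\log M).$$
All summands are nonnegative. Choose $\pi$ to attain $d(s)$ at some time $t<T$ and then play $a$. By Theorem 1, $\rho_t^{\pi,p_k}(s)\to d(s)$. By (12), each spare state has imagined mass at most $Ce_k$ under $\pi_k$. Keeping only the spare states at time $t+1$ gives
$$(d(s)-o(1))\,\frac{\alpha Z}{N_k(s,a)+\lambda}\,\log\frac1{Ce_k}\le T(B+\log M).$$
By (11), every interval $[K/2,K]$ contains a $k$ with $e_k=O(\log K/K)$. Counts are nondecreasing, so part 1 follows.

### D.2 A nearly optimal policy covers an optimal one

Let $R$ be the set of pairs $(t,s)$, $1\le t\le T$, such that some policy reaches $s$ at time $t$ under $P$. Let $\varrho$ be the linear map from occupancies to marginals in $\mathbb R^R$. The optimal marginal $\rho^*$ is unique by strict convexity, and positive on $R$ by Lemma 1. With $u^*=c+\log\rho^*$, a policy $\pi$ with marginals $\rho$ has gap
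$$\delta=\mathcal G(\pi;P)-\mathcal G^*=\langle u^*,\rho-\rho^*\rangle+\sum_t\operatorname{KL}(\rho_t\|\rho_t^*).\tag{13}$$
The first term is nonnegative by (4). Pinsker's inequality then gives $\|\rho-\rho^*\|=O(\sqrt\delta)$.

For a second policy $\pi^\circ$, write
$$\chi^2=\sum_{t,s,a}\frac{(\pi_t^\circ(a|s)-\pi_t(a|s))^2}{\pi_t(a|s)}.$$
Here and below, $s$ ranges over the states reachable at time $t$.

**Lemma 4.** *If $\delta$ is small enough, there is an optimal $\pi^\circ$ with $\mu^{\pi^\circ,P}\le C\mu^{\pi,P}$ and $\chi^2\le C$. For almost all costs, it can be chosen with $\chi^2\le C\delta$.*

*Proof.* Write $\mu=\mu^{\pi,P}=\sum_vb_vv$ as a mixture of vertices of the occupancy polytope. Let $\mathcal V_0$ be the set of vertices minimizing $\langle u^*,\varrho(v)\rangle$. By (13), the weight outside $\mathcal V_0$ is $O(\delta)$.

Let $\mathcal W=\{v:b_v\ge b_0\}$, for a small constant $b_0>0$. The distance from $\rho^*$ to $\operatorname{conv}\varrho(\mathcal W)$ is $O(b_0+\sqrt\delta)$. There are finitely many vertex sets, so this distance is zero once $b_0$ and $\delta$ are small. For small $\delta$ we also have $\mathcal W\subseteq\mathcal V_0$.

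Hence there is an optimal mixture $\mu^\circ=\sum_vb_v^\circ v$ with $b^\circ\le b/b_0$. Its policy satisfies $\pi^\circ\le C\pi$, because $\rho^*$ is positive on $R$. This proves the first claim.

Call $c$ *regular* if every $\mathcal W\subseteq\mathcal V_0$ with $\rho^*\in\operatorname{conv}\varrho(\mathcal W)$ satisfies $\operatorname{aff}\varrho(\mathcal W)=\operatorname{aff}\varrho(\mathcal V_0)$. Suppose this fails, so that the two affine hulls have dimensions $d_1<d_0$. Then $c|_R=u^*-\log\rho^*$, where $\rho^*$ lies in an affine space of dimension $d_1$. The vector $u^*$ is constant as a functional on $\varrho(\mathcal V_0)$, so it lies in a linear space of dimension $|R|-d_0$. Irregular costs thus lie in finitely many smooth images of sets of dimension less than $|R|$. They form a null set.

Let $c$ be regular. Restrict $b$ to $\mathcal V_0$ and renormalize it. The resulting marginal lies in $\operatorname{aff}\varrho(\mathcal W)$, within $O(\sqrt\delta)$ of $\rho^*$. A zero-sum correction of size $O(\sqrt\delta)$ to the weights on $\mathcal W$ therefore moves it to $\rho^*$. These weights are at least $b_0$. For small $\delta$ we obtain a probability vector $b^\circ\le2b$ with
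$$\sum_v(b_v^\circ-b_v)^2/b_v=O(\delta).$$
Data processing gives $\sum(\mu^\circ-\mu)^2/\mu=O(\delta)$. Finally, with $\rho_0=\rho_0^*=\sigma$,
$$\pi^\circ-\pi=\frac{\mu^\circ-\mu}{\rho^*}+\pi\Big(\frac\rho{\rho^*}-1\Big).$$
Since $\pi\ge\mu$, this gives $\chi^2=O(\delta)$. ∎

### D.3 Regret

By Theorem 1, the gap $\delta_k$ of $\pi_k$ tends to zero. For large $k$, take $\pi^\circ$ from Lemma 4.

The chains under $p_k$ and $\hat P$ can be coupled until the first jump. By (12), their marginals differ by $O(e_k)$ under either $\pi_k$ or $\pi^\circ$. The function $x\log x$ has modulus of continuity $O(\epsilon\log(e/\epsilon))$, and $e_k\ge1/k$. Optimality of $\pi_k$ under $p_k$ therefore gives
$$\mathcal G(\pi_k;\hat P)-\mathcal G(\pi^\circ;\hat P)\le Ce_k\log k.\tag{14}$$

Let $\Theta_t(s,s')=\sum_a\pi_{k,t}(a|s)P(s'|s,a)$, restricted to reachable states. Let $\Xi$ be the same array with $\hat P-P$ in place of $P$. Define $\Theta^\circ$ and $\Xi^\circ$ from $\pi^\circ$ in the same way.

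The EFE is a function $\Gamma$ of the transition array. Consider a bounded convex set of arrays $\Theta'$ with $\|\rho_t^*\Theta'_t-\rho_{t+1}^*\|\le\epsilon$ for all $t$. For small fixed $\epsilon$, their marginals are at least $\rho^*/2$, so $\Gamma$ has bounded first and second derivatives there. For large $k$, one such set contains $\Theta$, $\Theta^\circ$ and their translates by $\Xi$ and $\Xi^\circ$. Thus (14) implies
$$\delta_k=\Gamma(\Theta)-\Gamma(\Theta^\circ)\le Ce_k\log k+C\|\Xi\|\,\|\Theta-\Theta^\circ\|+C\|\Xi-\Xi^\circ\|.$$

By Hoeffding's inequality and Borel–Cantelli, almost surely for large $k$, every reachable pair satisfies
$$\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1^2\le\frac{C\log k}{N_k(s,a)+1}.$$
Also $\pi_k\le C\mu^{\pi_k,P}$ at reachable states, since the marginals converge to $\rho^*$. Cauchy–Schwarz gives
$$\|\Xi\|\le C\sqrt{e_k\log k},\qquad\|\Theta-\Theta^\circ\|\le C\chi,\qquad\|\Xi-\Xi^\circ\|\le C\chi\sqrt{e_k\log k}.$$
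Therefore
$$\delta_k\le Ce_k\log k+C\chi\sqrt{e_k\log k}.$$
With $\chi\le C$, part 2 follows from (11) and Cauchy–Schwarz. With $\chi^2\le C\delta_k$, we get $\delta_k\le C'e_k\log k$, and part 3 follows from (11). ∎

## E Spare states give minimax regret

To prove Theorem 3, we first compare the path laws of Appendix A. We then show that the entropy of the spare states makes the model nearly optimistic. Finally, we transfer the agent's imagined performance to the real environment.

Throughout, $C$ is universal and $\pi^*$ is a fixed optimal policy with marginals $\rho_t^*$. The assumptions imply $B\le\log M\le\iota/10$ and $\iota\ge70$. They also imply $\hat\theta_t\ge\lambda/(KT+\lambda)\ge1/(2KT)$ for $t\ge1$.

### E.1 Concentration and comparison

Let $\hat P_n$ be the empirical law of the first $n$ samples of a pair. With probability at least $1-1/K$, for all pairs and all $n\le KT$,
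$$n\operatorname{KL}(\hat P_n\|P)\le\lambda/4,\tag{15}$$
$$\sum_{i\le n}f(y_i)\le n\log\mathbb E\,e^{f(y_1)}+\iota.\tag{16}$$
In (16), $f$ ranges over a deterministic list of at most $3KT^3$ functions per pair, specified in E.2 and E.3.

Indeed, one instance of (15) fails with probability at most $(n+1)^Se^{-\lambda/4}$, by the method of types [23]. One instance of (16) fails with probability at most $e^{-\iota}$, by Markov's inequality. A union bound gives the claim. We work on this event until the final summation.

Fix an episode and a policy. By (15), $(1-w)\operatorname{KL}(\hat P\|P)\le w/4$. The chain rule for paths up to time $t$, followed by (6), gives
$$\operatorname{KL}(\hat{\mathbb P}_{\le t}\|\bar{\mathbb P}_{\le t})\le\hat\theta_t/4,\qquad\hat\theta_t\le4\bar\theta_t,\qquad\bar\theta_t\le\tfrac52\hat\theta_t.\tag{17}$$
Since $\|\mathbb P-\bar{\mathbb P}\|_1=2\bar\theta_T$, the triangle inequality for $\mathsf h$ gives
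$$\mathsf h^2(\mathbb P,\hat{\mathbb P})\le4\bar\theta_T+\hat\theta_T/2\le6\bar\theta_T.\tag{18}$$

Let $\hat G_t=\langle c_t+\log\hat\rho_t,\hat\rho_t\rangle$. We claim that
$$\hat G_t-\iota\hat\theta_t\ \le\ G_t(\pi;p_k)\ \le\ \hat G_t+\hat\theta_t\big[B+2+\log(\hat\theta_t/Z)\big].\tag{19}$$
The imagined marginal is $\hat\rho_t$ plus a nonnegative vector of mass $\hat\theta_t$. The lower bound follows from superadditivity of $x\log x$ and $\log(M/\hat\theta_t)\le\iota$.

For the upper bound, note that from its first jump onward the chain stays in $\mathcal Z$ with probability at least $1-TS/M\ge1-1/\iota$. Its mass on $\mathcal Z$ is uniform. The spare states therefore contribute at most
$$(1-1/\iota)\,\hat\theta_t\log(\hat\theta_t/Z)\le\hat\theta_t\,[1+\log(\hat\theta_t/Z)]$$
to the negative entropy. The added mass on $\mathcal S$ contributes at most $\hat\theta_t$, because $(x\log x)'\le1$ on $(0,1]$. The added cost is at most $B\hat\theta_t$. This proves (19).

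### E.2 The model is nearly optimistic

**Lemma 5.** $\mathcal G(\pi_k;p_k)\le\mathcal G^*+T\iota^3/\lambda$.

*Proof.* Consider the policy $\pi^*$ and fix $t$. Let $\epsilon\in[\hat\theta_t,2\hat\theta_t)$ be a power of two. It has at most $2KT$ possible values. Put
$$u=c_t+\log(\rho_t^*+\epsilon/S),\qquad u_0=\log(\epsilon/S),\qquad\gamma=\iota/\lambda.$$
Then $u_0\le u\le u_0+\iota$ on $\mathcal S$. Starting from $f_t=u$, define backwards
$$e^{\gamma g_j(s,a)}=\sum_{s'}P(s'|s,a)\,e^{\gamma f_{j+1}(s')},\qquad e^{\gamma f_j(s)}=\sum_a\pi_j^*(a|s)\,e^{\gamma g_j(s,a)}.$$
All these values are at least $u_0$. Set $f_j(\dagger)=u_0-1$ for every $j$.

Include the functions $\gamma f_{j+1}$, for all $t,j,\epsilon$, in the list for (16). There are at most $2KT^3$ of them. Then $\sum_{i\le N}f_{j+1}(y_i)\le Ng_j+\lambda$, so
$$\hat{\mathbb E}[f_{j+1}(s_{j+1})\mid s_j,a_j]\le\frac{Ng_j+\lambda+\lambda(u_0-1)}{N+\lambda}\le g_j.$$
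By Jensen's inequality, $f_j(s_j)$ is a supermartingale under $\hat{\mathbb P}$. With Hoeffding's lemma, this gives
$$\begin{aligned}\langle u,\hat\rho_t\rangle+(u_0-1)\hat\theta_t&\le\gamma^{-1}\log\langle e^{\gamma u},\rho_t^*\rangle\le\langle u,\rho_t^*\rangle+\gamma\iota^2/8\\&\le G_t(\pi^*;P)+\epsilon+\iota^3/\lambda.\end{aligned}$$
Next, $\bar\rho_t\le\rho_t^*$. Data processing and (17) give
$$\hat G_t-\langle u,\hat\rho_t\rangle\le\sum_{s\in\mathcal S}\hat\rho_t(s)\log\frac{\hat\rho_t(s)}{\bar\rho_t(s)}\le\frac{\hat\theta_t}4+\hat\theta_t\log\frac{\bar\theta_t}{\hat\theta_t}\le2\hat\theta_t.$$
Combine these bounds with (19), using $\hat\theta_t\le\epsilon\le2\hat\theta_t$:
$$G_t(\pi^*;p_k)\le G_t(\pi^*;P)+\iota^3/\lambda+\hat\theta_t\,[B+7+\log(S/Z)].$$
The bracket is nonpositive by assumption. Sum over $t$ and use the optimality of $\pi_k$ under $p_k$. ∎

### E.3 The imagined excess cost is small

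From now on the policy is $\pi_k$. Define
$$\rho_t^+=\rho_t^*+\frac1{SK},\qquad v_t=c_t+\log(SK\rho_t^+)\in[0,\iota],\qquad D=T\iota.$$
Consider the ordinary MDP with kernel $P$ and costs $v_t$. Its optimal values satisfy
$$V_T=0,\qquad W_t=v_t+V_t,\qquad Q_t=PW_{t+1},\qquad V_t=\min_aQ_t.$$
They are deterministic and lie in $[0,D]$. Set them, and $v_t$, to zero at $\dagger$. We have
$$\mathcal G^*\le\langle\sigma,V_0\rangle-T\log(SK)\le\mathcal G^*+T/K.\tag{20}$$
The lower bound follows from (4), and the upper bound from evaluating $\pi^*$.

Along a path, put
$$Y=\sum_{t<T}[Q_t(s_t,a_t)-V_t(s_t)]\ge0,\qquad\xi_t=W_{t+1}(s_{t+1})-Q_t(s_t,a_t).$$
Then
$$\sum_{t=1}^Tv_t(s_t)=V_0(s_0)+Y+\sum_{t<T}\xi_t.\tag{21}$$
Under $\mathbb P$, each $\xi_t$ has conditional mean zero. Under $\hat{\mathbb P}$, let
$$\beta=\hat{\mathbb E}\sum_t\big(-\hat{\mathbb E}[\xi_t\mid s_t,a_t]\big)_+.$$
We bound $\beta$ by a total-variance argument (cf. [14,24]).

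Let $\kappa=1/(\lambda T)$, so that $\kappa D=\iota/\lambda\le1/4$. For each pair, add to the list the $T$ functions $f=-\kappa\xi_t-\kappa^2\xi_t^2$ of the next state. They satisfy $\mathbb E\,e^f\le1$, because $e^{x-x^2}\le1+x$ for $|x|\le1/2$. By (16),
$$-\sum_{i\le N}\xi_t(y_i)\le\kappa\sum_{i\le N}\xi_t(y_i)^2+\lambda D.$$
Killing adds at most $wD$ to the conditional mean of $-\xi_t$. Hence
$$\beta\le\kappa\,\hat{\mathbb E}\sum_t\xi_t^2+2D\hat\theta_T.$$
Along every path,
$$\xi_t^2=W_{t+1}^2-Q_t^2-2Q_t\xi_t\le V_{t+1}^2-V_t^2+2Dv_{t+1}-2Q_t\xi_t.$$
Summing gives $\hat{\mathbb E}\sum_t\xi_t^2\le2D^2+2D\beta$. Since $2\kappa D\le1/2$,
$$\beta\le4D(\iota/\lambda+\hat\theta_T).\tag{22}$$

For nonnegative vectors, let $\mathsf{kl}(q\|q')=\sum[q\log(q/q')-q+q']\ge0$. Define the real and imagined excess costs
$$\mathcal R=\mathbb EY+\sum_t\mathsf{kl}(\rho_t\|\rho_t^+),\qquad\hat{\mathcal R}=\hat{\mathbb E}Y+\sum_t\mathsf{kl}(\hat\rho_t\|\rho_t^+).$$
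A vector $q$ on $\mathcal S$ of mass $1-\theta$ satisfies
$$\langle c_t+\log q,q\rangle=\langle v_t,q\rangle-(1-\theta)\log(SK)+\mathsf{kl}(q\|\rho_t^+)-\theta-1/K.$$
Apply this to $\rho_t$ and $\hat\rho_t$, and use (20) and (21). We obtain
$$\mathcal G(\pi_k;P)-\mathcal G^*\le\mathcal R,\qquad\hat{\mathcal R}\le\sum_t\hat G_t-\mathcal G^*+\beta+T\hat\theta_T+T/K.$$
By (17), (19), (22) and Lemma 5,
$$\hat{\mathcal R}\le CT\big(\iota^3/\lambda+\iota\bar\theta_T+1/K\big).\tag{23}$$

### E.4 Transfer to the environment

Stop the sum defining $Y$ when it first reaches $D$. At that time it is at most $2D$. Under $\mathbb P$, the conditional mean of the remainder is at most the expected remaining cost, hence at most $D$. Thus $\mathbb EY\le3\,\mathbb E\min(Y,D)$. By (6) and (18),
$$\mathbb EY\le6\,\hat{\mathbb E}Y+36D\bar\theta_T.$$

For $x\ge0$ and $y>0$,
$$(\sqrt x-\sqrt y)^2\le x\log\frac xy-x+y\le\max\Big\{9,\,4\log\frac xy\Big\}(\sqrt x-\sqrt y)^2.$$
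For the upper bound, use $(x-y)^2/y$ when $x\le4y$, and $x\log(x/y)$ otherwise. Since $\rho_t/\rho_t^+\le SK$, the triangle inequality for $\mathsf h$ and (18) give
$$\mathsf{kl}(\rho_t\|\rho_t^+)\le\iota\,\mathsf h^2(\rho_t,\rho_t^+)\le2\iota\,\big[\mathsf{kl}(\hat\rho_t\|\rho_t^+)+6\bar\theta_T\big].$$
So $\mathcal R\le C(\iota\hat{\mathcal R}+D\bar\theta_T)$. With (23),
$$\mathcal G(\pi_k;P)-\mathcal G^*\le CT\big(\iota^4/\lambda+\iota^2\bar\theta_T+\iota/K\big).\tag{24}$$

It remains to sum $\bar\theta_T$ over episodes. Conditionally on the past, $\bar\theta_T\le\mathbb E\min\{1,\sum_tw(s_t,a_t)\}$. Since $\lambda\ge1$ and $\min(1,x)\le2\log(1+x)$,
$$\min\Big\{1,\sum_tw(s_t,a_t)\Big\}\le2\lambda\sum_{s,a}\log\frac{N_{k+1}(s,a)+\lambda}{N_k(s,a)+\lambda}.$$
Over $K$ episodes, the right side telescopes to at most $SA\lambda\iota$. Outside the event of E.1, which fails with probability at most $1/K$, the regret is at most $KT\iota$. Summing (24) and taking expectations proves Theorem 3. ∎

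### E.5 The lower bound

We prove Proposition 2 by the standard bandit argument [25]. Put $n=S-2$ and $\epsilon=\frac18\sqrt{nA/K}\le\frac18$. The episode starts uniformly in one of $n$ states. Each start state $i$ has a special action $a_i$, drawn independently and uniformly. Action $a$ leads to one absorbing state with probability $\frac14+\epsilon\mathbf 1[a=a_i]$, and to another absorbing state otherwise.

Let $x_k=n^{-1}\sum_i\pi_{k,0}(a_i|i)$. Then $\mathcal G(\pi_k;P)=-T\,h(\frac14+\epsilon x_k)$, where $h$ is binary entropy. Its slope on $[\frac14,\frac38]$ exceeds $\frac12$, so episode $k$ has regret at least $T\epsilon(1-x_k)/2$.

Fix $i$, and compare with the environment in which $i$ has no special action. State $i$ is visited $K/n$ times in expectation, and $\operatorname{KL}(\mathrm{Ber}(\frac14)\|\mathrm{Ber}(\frac14+\epsilon))\le16\epsilon^2/3$. Averaged over $a_i$, the KL divergence between the two records is therefore at most
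$$\frac{16\epsilon^2}3\cdot\frac K{nA}=\frac1{12}.$$
Pinsker's and Jensen's inequalities give $\mathbb E\,x_k\le1/A+1/\sqrt{24}\le3/4$. The regret averaged over environments is at least $KT\epsilon/8=T\sqrt{nAK}/64$. ∎
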